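\documentclass[11pt,oneside]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Condition}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newenvironment{proof}[1][Proof]
  {\medbreak\noindent\textit{#1.\/}}{\hfill$\Box$\medbreak}

\def\eps{\epsilon}
\def\R{\mathbb{R}}
\def\norm#1{\|#1\|}
\def\ip#1#2{\langle #1,\,#2\rangle}
\def\tp{^{\top}}
\def\mean{\mathsf{E}}
\def\prob{\mathsf{Pr}}
\def\spt{\mathrm{spt}}
\def\Ent{\mathrm{Ent}}
\def\est#1{\widehat{#1}}
\def\one{\mathbf{1}}

\begin{document}
\begin{center}
  {\large\bf On the minimax sup-norm error of
  $\boldsymbol{\ell_1}$-regularized estimation\\
  for nonlinear models with sparse linear structures}\\[1.5ex]
  Claude. Autonomous unpublished manuscript
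\end{center}

\begin{abstract}
  For sparse nonlinear regression with an incoherent fixed design, Chi
  \cite{chi09} bounded the $\ell_2$-error of $\ell_1$-regularized
  estimators.  Under weaker conditions on the coherence and the link
  $f$, we show that an estimator of the same form has $\ell_2$-error of
  order $\eta=\sqrt{s\ln(ep/s)/n}$ and, for bounded designs, sup-norm
  error of order $\sqrt{\ln p/n}+\eta\,\omega(\eta)$, where $\omega$ is
  a modulus of continuity of $f'$.  We prove that this sup-norm rate is
  minimax.  Its second term is absent from linear models and cannot be
  avoided even for orthogonal designs.  The loss has to be suitably
  weighted: with the likelihood or least squares weights, the error can
  be larger by a polynomial factor for all values of the tuning
  parameter.

  \medbreak\noindent
  \textit{Keywords and phrases.\/} Regularization, sparsity,
  nonlinearity, coherence, sup-norm, variable selection, minimax rate.

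  \medbreak\noindent
  \textit{AMS subject classification.\/} Primary 62J02; secondary
  62J07, 62C20.
\end{abstract}

\section{Introduction}
This paper deals with the regression model
\begin{align} \label{eq:model}
  y=f(X\beta)+\eps,\qquad X\in\R^{n\times p},\quad \beta\in\R^p,\quad
  y,\ \eps\in\R^n,
\end{align}
in which the link $f:\R\to\R$ is known and acts coordinatewise, the
design $X$ is fixed, and $\beta$ has at most $s$ nonzero coordinates,
$1\le s\le p$.  The dimension $p$ may far exceed $n$.

We write $\norm v_a$ for the $\ell_a$-norm of $v$, $\spt(v)$ for its
support, and $u\circ v$ for the coordinatewise product.  The estimators
to be studied minimize
\begin{align} \label{eq:Q}
  Q_w(v)=\frac1n\sum_{i=1}^n \ell_w(y_i,(Xv)_i)+\lambda\norm v_1,\qquad
  \ell_w(y,t)=\int_0^t w(x)\,[f(x)-y]\,dx,
\end{align}
where $w$ is a positive weight function and $\lambda>0$.  The choice
$w\propto f'$ gives the $\ell_1$-regularized least squares estimator
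(LSE).  In an exponential linear model, $w=1$ gives the
$\ell_1$-regularized maximum likelihood estimator (MLE).

The main result of \cite{chi09}, Proposition 2.2, bounds the
$\ell_2$-error of such estimators when the coherence $\mu$ of $X$ is
small; for columns of equal length the requirement is $(6s-1)\mu<1$.  It
gives the order $\sqrt{s\ln p/n}$ for the MLE, and for the LSE with
analytic $f$ on a small search domain.  On a general domain the bound
for the LSE has an extra factor $\sqrt p$.  For independent errors, that
factor was later removed (cf.\ \cite{chi10,yang}).  In linear and
logistic models, $\ln p$ can be lowered to $\ln(ep/s)$ \cite{blt,ag}.

When $f(x)=x$, coherence yields much more than an $\ell_2$ bound.  Every
coordinate of $\beta$ is estimated to within $O(\sqrt{\ln p/n})$, and no
irrelevant variable is selected (cf.\ \cite{tropp,lounici,wainwright}).
For nonlinear $f$, the results on selection by $\ell_1$-regularization
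that we know of assume incoherence or irrepresentability of a
\emph{weighted\/} Gram matrix, such as the Fisher information, which
depends on the unknown $\beta$ \cite{bunea,bach,vdgm,li}.  Nonconvex
penalties avoid this assumption if the nonzero coordinates of $\beta$
are large enough \cite{lw}.

Our purpose is to find how well the coordinates of $\beta$ can be
estimated when, as in \cite{chi09}, only $X$ itself is known to be
incoherent.  Theorem \ref{thm:upper} first sharpens the $\ell_2$ bound
of \cite{chi09}, for all bi-Lipschitz links, all search domains,
dependent errors, and $(2s-1)\mu<1$.  It then gives a sup-norm bound for
weights with $wf'\approx1$, which is smaller than the $\ell_2$ bound by
a factor of up to $\sqrt s$.  Theorem \ref{thm:lower} shows that the
sup-norm bound is minimax for each modulus of continuity of $f'$,
logarithms included.  Theorem \ref{thm:weight} shows that the weights of
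the MLE and LSE do not attain it.

Weighting residuals by $1/f'$ is not our idea.  It was used to debias
logistic and other binary regressions in \cite{mcl,guo,cgm}, and
\cite{guo} points out that it turns the Hessian into $X\tp X$.  The
$\ell_2$ part of Theorem \ref{thm:upper} is obtained by combining known
tools.  The main contributions here are the sup-norm rate for links of
arbitrary roughness, the matching lower bound, and the failure of other
weights.

\section{Main results}
Let $V_1,\ldots,V_p$ be the columns of $X$, and put
\[
  \Sigma=X\tp X/n,\qquad K=\max_{i,j}|X_{ij}|,\qquad H=\ln(ep/s).
\]

\subsection{Conditions and error bounds}
We need one condition on each of the errors, the design and the link.

\begin{assumption}\rm \label{c:err}
  There is $\sigma>0$ such that
  $\prob\{|\ip\eps x|>t\norm x_2\}\le2e^{-t^2/(2\sigma^2)}$ for all
  $t\ge0$ and $x\in\R^n$.
\end{assumption}

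This is the tail condition of \cite{chi09}, since a larger factor in
place of 2 can be absorbed into $\sigma$.  The errors need not be
independent.

\begin{assumption}\rm \label{c:des}
  $a\le\Sigma_{jj}\le1$ for all $j$, $|\Sigma_{ij}|\le\mu$ for
  $i\ne j$, and $\gamma:=a-(2s-1)\mu>0$.
\end{assumption}

The bound $\Sigma_{jj}\le1$ only fixes the scale.  In the notation of
\cite{chi09}, Condition \ref{c:des} holds after rescaling if
$a_X+b_X\mu_X>2b_Xs\mu_X$, whereas Proposition 2.2 there has 6 in place
of 2.  For $a=1$ the threshold is the familiar one for linear models,
and at $(2s-1)\mu=1$ the parameter may be unidentifiable
\cite{cwx,wang}.

\begin{assumption}\rm \label{c:link}
  There is $L\ge1$ such that $1\le[f(x)-f(t)]/(x-t)\le L$ for all
  $x\ne t$.
\end{assumption}

The lower bound 1 is again a normalization.  Links that are given only
on an interval are treated in Section \ref{sec:ex}.  By a
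\emph{weight\/} we mean a measurable function $w:\R\to[1/L,1]$.  As
$\ell_w(y,\cdot)$ is continuous and bounded below, $Q_w$ has a minimizer
on $\R^p$.

A \emph{modulus\/} of $f'$ is a concave nondecreasing function
$\omega\ge0$ on $[0,\infty)$ with $|f'(x)-f'(t)|\le\omega(|x-t|)$ for
$x,t$ outside a null set.  We allow $\omega(0)>0$, so the constant $L-1$
is always a modulus.  For $h>0$, call a weight \emph{$h$-balanced\/} if
\begin{align} \label{eq:bal}
  |w(x)-w(t)|\le\frac{\omega(h)}h|x-t|,\qquad
  |1-w(t)f'(x)|\le\omega(h)\Bigl(1+\frac{|x-t|}h\Bigr),
\end{align}
the first for all $x,t$ and the second for all $t$ and almost all $x$.
One such weight is
\[
  w_h(t)=\frac h{f(t+h)-f(t)}.
\]
Indeed, $1/w_h(t)$ is the average of $f'$ over $[t,t+h]$.  It therefore
lies in $[1,L]$, is $\omega(h)/h$-Lipschitz, and differs from $f'(x)$ by
at most $\omega(h+|x-t|)\le(1+|x-t|/h)\,\omega(h)$.  If $\omega(t)=Mt$,
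then $w=1/f'$ is $h$-balanced for every $h$.

\begin{theorem} \label{thm:upper}
  Suppose Conditions \ref{c:err}--\ref{c:link} hold.  There are
  constants $C_0,C_1,C$ depending only on $\gamma$ and $L$ with the
  following property.  Let $w$ be a weight, $q\in(0,1)$, and
  \[
    \lambda\ge C_0\sigma\sqrt{\frac{H+s^{-1}\ln(1/q)}n},\qquad
    \eta=\lambda\sqrt s,\qquad
    \Delta=\sigma\sqrt{\frac{2\ln(8p/q)}n}+C_1\eta\,\omega(K\eta).
  \]
  In (2)--(4), let $w$ be $K\eta$-balanced.  Then each statement below
  holds with probability at least $1-q$.
  \begin{itemize}
  \item[(1)] Every $v\in\R^p$ with $Q_w(v)\le Q_w(\beta)$ has
    $\norm{v-\beta}_2\le C\eta$ and $\norm{v-\beta}_1\le C\sqrt s\,\eta$.
  \item[(2)] Every minimizer $\est\beta$ of $Q_w$ on $\R^p$ has
    $\norm{\est\beta-\beta}_\infty\le C(\lambda+\Delta)$.
  \item[(3)] If $\Delta<\gamma\lambda/2$, then every such minimizer has
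    $\spt(\est\beta)\subseteq\spt(\beta)$ and
    $\norm{\est\beta-\beta}_\infty\le2\lambda/(a+\mu)$.
  \item[(4)] If $u$ minimizes the convex function $Q_1$, then the bound
    in (2) also holds for
    \[
      \tilde u_j=u_j+\ip{V_j}{w(Xu)\circ(y-f(Xu))}/\norm{V_j}_2^2,
      \qquad 1\le j\le p.
    \]
  \end{itemize}
\end{theorem}

Part (1) covers minimizers over any search domain that contains $\beta$.
Part (4) shows that the sup-norm bound can be reached by convex
optimization even when $Q_w$ is not convex.  The choice
$\lambda=C_0\sigma\sqrt{\ln(ep/q)/n}$ is admissible whatever $s$ is,
though the weight $w_{K\eta}$ does depend on $s$.

Fix $q$ and $K$, and take the smallest admissible $\lambda$.  The
$\ell_2$-error is then of order at most $\eta_*$, and the sup-norm error
of order at most
\begin{align} \label{eq:rate}
  \sigma\sqrt{\frac{\ln p}n}+\eta_*\,\omega(\eta_*),\qquad
  \text{where}\quad\eta_*=\sigma\sqrt{\frac{s\ln(ep/s)}n}.
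\end{align}

We next show that no estimator does better.  Given $X$, $f$ and
$\sigma$, say that an error $\varrho$ is \emph{unavoidable\/} if for
every estimator $\tilde\beta$ there are $\beta$ with
$|\spt(\beta)|\le s$ and a mean zero error distribution satisfying
Condition \ref{c:err}, such that
$\prob\{\norm{\tilde\beta-\beta}_\infty\ge\varrho\}\ge1/3$.  Let
$\mathcal X$ be the set of $X\in\{\pm1\}^{n\times p}$ with $V_1=\one$,
the vector of ones.  Let $\mathcal X_0$ consist of those
$X\in\mathcal X$ with $|\Sigma_{ij}|\le1/(2sH)$ for $i\ne j$.  These
have $K=1$ and satisfy Condition \ref{c:des} with $\gamma\ge1/2$ when
$p\ge4s$.

\begin{theorem} \label{thm:lower}
  Let $s\ge2$ and $p\ge4s$.
  \begin{itemize}
  \item[(1)] For every concave nondecreasing
    $\omega:[0,\infty)\to[0,1]$ there is a link, depending on
    $\omega,\sigma,n,p,s$, that satisfies Condition \ref{c:link} with
    $L=2$ and whose derivative has modulus $\omega$, such that $c$ times
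    \eqref{eq:rate} is unavoidable for every $X\in\mathcal X_0$.  Here
    $c>0$ is an absolute constant.
  \item[(2)] Let $f$ be any non-affine link that satisfies Condition
    \ref{c:link} and has a Lipschitz derivative.  There is $c_f>0$,
    depending only on $f$, such that if $\eta_*\le c_f$, then
    $c_f(\sigma\sqrt{\ln p/n}+\eta_*^2)$ is unavoidable for every
    $X\in\mathcal X_0$.
  \item[(3)] Suppose $p\to\infty$, $s^3\le p$ and $s\ln p=o(\sqrt n)$.
    Then for all but a vanishing fraction of $X\in\mathcal X$, the error
    in (1) is unavoidable even if $\eps$ is known to be
    $N(0,\sigma^2I_n)$.
  \end{itemize}
\end{theorem}

For example, let $\sigma=1$, $H\asymp\ln p$ and
$\omega(t)=\min(t^\alpha,1)$ with $0<\alpha\le1$, and suppose
$\eta_*\le1$.  The rate of the linear model is attainable exactly when
$s=O((n/\ln p)^{\alpha/(1+\alpha)})$.  If nothing beyond Condition
\ref{c:link} is assumed, then $\omega$ is constant, and one coordinate
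can be as hard to estimate as the whole vector is in $\ell_2$.  A term
$s\ln p/n$ is known to arise in inference with random designs of unknown
covariance \cite{cg,cgm}.  Here it is due to the link alone, as
$\mathcal X_0$ contains the orthogonal members of $\mathcal X$.  Parts
(1) and (2) make use of the dependence that Condition \ref{c:err}
permits; for a known Gaussian distribution we only claim the range in
(3).

The last result explains why the weight has to be balanced.  Suppose the
$y_i$ are independent, and the distribution of $y_i$ is determined by
$t=(X\beta)_i$, which ranges over an interval $I$.  Denote expectation
under it by $\mean_t$, with $\mean_t y_i=f(t)$, and let Condition
\ref{c:err} hold with a fixed $\sigma$.

\begin{theorem} \label{thm:weight}
  Let $f$ satisfy Condition \ref{c:link}, and let $f'$ and the weight
  $w$ be Lipschitz.  Suppose $wf'$ is not constant on $I$, and
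  \begin{align} \label{eq:biased}
    \mean_{t_*}f^{-1}(y_i)\ne t_*\quad\text{for some }t_*\in I.
  \end{align}
  Let $n\to\infty$ through powers of 2, and let $s=k+2$, with $k$ a
  power of 4 and $\ln n\le k\le\sqrt{n/\ln n}$.  Then there are $X$,
  with entries in $\{0,\pm1\}$ and $\Sigma=I_p/2$, and $\beta$, with
  $|\spt(\beta)|\le s$ and $X\beta\in I^n$, such that with probability
  tending to 1,
  \[
    \norm{\est\beta-\beta}_\infty\ge
    c\min\bigl\{\sqrt s\,(\lambda+n^{-1/2}),\ s^{-1/2}\bigr\}
  \]
  for \emph{all\/} $\lambda>0$ and all minimizers $\est\beta$ of $Q_w$
  on $\R^p$.  The constant $c>0$ does not depend on $n$ or $k$.
\end{theorem}

Thus the error is at least of order $\sqrt{s/n}$, even if $\lambda$ is
chosen from the data, while $w=1/f'$ achieves $O(\sqrt{\ln n/n})$ in the
same problem.  The ratio can reach $n^{1/4}$, up to logarithms.  For
$w=1$ and $w=f'/L$, the product $wf'$ is constant only if $f$ is affine.
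We verify \eqref{eq:biased} for logistic and Gaussian models in Section
\ref{sec:ex}.

\subsection{Proofs}
Unnumbered constants $C$ may change from line to line.  For a bounded
$T\subset\R^n$ containing 0, let $W(T)=\mean\sup_{x\in T}\ip gx$, where
$g\sim N(0,I_n)$.  We use Talagrand's comparison theorem in the
following form \cite[Theorems 8.5.5 and 8.6.1]{vershynin}: under
Condition \ref{c:err}, for $u>0$, with probability at least
$1-2e^{-u^2}$,
\begin{align} \label{eq:tal}
  \sup_{x\in T}|\ip\eps x|\le
  C\sigma\Bigl[W(T)+u\sup_{x\in T}\norm x_2\Bigr],
\end{align}
with $C$ an absolute constant.  The next consequence takes the place of
the power series expansions used for analytic models in \cite{chi09}.

\begin{lemma} \label{lem:proc}
  Let $\Phi:T\to\R^n$ be $B$-Lipschitz in $\ell_2$ with $\Phi(0)=0$.
  Under Condition \ref{c:err}, with probability at least $1-2e^{-u^2}$,
  \[
    |\ip\eps{\Phi(x)}|\le C\sigma B\,[W(T)+u\norm x_2]
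    \quad\text{for all }x\in T.
  \]
\end{lemma}

\begin{proof}
  We may assume $B=1$ and $W(T)>0$.  Let $\Pi$ be the projection onto
  the ball of radius $W(T)/u$ centered at 0.  The map
  $x\mapsto\Pi(\Phi(x))$ is 1-Lipschitz, so $W(\Pi(\Phi(T)))\le W(T)$ by
  the Sudakov--Fernique inequality.  By \eqref{eq:tal}, with the stated
  probability, $|\ip\eps{\Pi(\Phi(x))}|\le2C\sigma W(T)$ on $T$.  It
  remains to note that
  $\Phi(x)=\max\{1,u\norm{\Phi(x)}_2/W(T)\}\,\Pi(\Phi(x))$ and
  $\norm{\Phi(x)}_2\le\norm x_2$.
\end{proof}

We also need some consequences of Condition \ref{c:des}.  Let
$S=\spt(\beta)$ and $A=a+\mu=\gamma+2s\mu$.  Note that $s\mu\le1$,
$\gamma\le1$ and $\gamma\le A\le2$.  For $v\in\R^p$ and $d=v-\beta$, put
\[
  P=\norm{Xd}_2/\sqrt n,\qquad D=\norm d_1/\sqrt s,\qquad
  N(d)=\max\{\norm d_2,D\}.
\]
Expanding $P^2=d\tp\Sigma d$ gives
$\gamma\norm d_2^2-D^2\le P^2\le\norm d_2^2+D^2$, so
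\begin{align} \label{eq:norms}
  P\le\sqrt2\,N(d),\qquad N(d)\le(P+D)/\sqrt\gamma.
\end{align}
Let $z_j=\mathrm{sign}(d_j)$ for $j\in S$ and $z_j=0$ otherwise.  Then
$z\tp\Sigma z\le2s$, and by the Cauchy--Schwarz inequality,
\[
  (\gamma+s\mu)\norm{d_S}_1-s\mu\norm{d_{S^c}}_1
  \le z\tp\Sigma d\le\sqrt{2s}\,P.
\]
The left hand side equals
$[\gamma\norm d_1+A(\norm{d_S}_1-\norm{d_{S^c}}_1)]/2$.  Hence
\begin{align} \label{eq:cone}
  \norm\beta_1-\norm v_1\le\norm{d_S}_1-\norm{d_{S^c}}_1
  \le\sqrt s\,(3P-\gamma D)/A.
\end{align}

We remark that \eqref{eq:cone} also replaces 6 with 2 in the abstract
setting of \cite[Proposition 2.2]{chi09}.  With the constants
$c_1,c_3,c_r$ of that paper, its hypotheses give
$c_3nP^2\le2c_1\sqrt{ns}\,D+c_r(\norm\beta_1-\norm v_1)$.  For
$c_r=4c_1A\sqrt n/\gamma$ this implies
$c_3nP^2+2c_1\sqrt{ns}\,D\le12c_1\sqrt{ns}\,P/\gamma$, and so
$\norm d_2\le C(c_1/c_3)\sqrt{s/n}$ by \eqref{eq:norms}.

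Finally, let $T_r=\{Xd:N(d)\le r\}$.  The variables
$Z_j=\ip g{V_j}/\sqrt n$ are centered normal with variance at most 1, so
$\mean(|Z_j|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$.  Also
$\sum_jZ_jd_j\le t\norm d_1+[\sum_j(|Z_j|-t)_+^2]^{1/2}\norm d_2$.
Taking $t=\sqrt{2\ln(p/s)}$ gives a bound of the type used in
\cite{blt},
\begin{align} \label{eq:width}
  W(T_r)\le(t+1)\,r\sqrt{ns}\le2r\sqrt{nsH}.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
  Let $\theta=X\beta$ and $\eta_0=\sigma\sqrt{[sH+\ln(1/q)]/n}$.  We
  take $C_0\ge1$, so that $\eta_0\le\eta/C_0\le\eta$.

  (1) Define $\Phi(\delta)_i=\int_{\theta_i}^{\theta_i+\delta_i}w(x)\,dx$,
  a 1-Lipschitz map.  Since
  $\int_{\theta_i}^{\theta_i+\delta_i}w(x)[f(x)-f(\theta_i)]\,dx
  \ge\delta_i^2/(2L)$, the inequality $Q_w(v)\le Q_w(\beta)$ implies
  \begin{align} \label{eq:basic}
    \frac{P^2}{2L}\le\frac{\ip\eps{\Phi(Xd)}}n
    +\lambda(\norm\beta_1-\norm v_1).
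  \end{align}
  For $k=0,1,\ldots$, apply Lemma \ref{lem:proc} to $T_{2^k\eta}$ with
  $u^2=k+\ln(8/q)$, for which $\sigma u/\sqrt n\le C\eta_0\sqrt{1+k}$.
  The exceptional probabilities sum to less than $q/2$.  Given $d$, let
  $R=\max\{N(d),\eta\}$ and take the least $k$ with $R\le2^k\eta$.  Then
  $1+k\le2^k\le2R/\eta$.  By \eqref{eq:width}, outside the exceptional
  events and for all $d$,
  \[
    \frac{|\ip\eps{\Phi(Xd)}|}n
    \le C\eta_0R+C\eta_0\sqrt{R/\eta}\,P
    \le C'\eta_0R+\frac{P^2}{4L},
  \]
  where $C'$ depends only on $L$.  Choose $C_0\ge4C'\gamma^{-3/2}$.  By
  \eqref{eq:norms}, $C'\eta_0R\le\eta^2+\gamma\eta(P+D)/4$.  Inserting
  this and \eqref{eq:cone} into \eqref{eq:basic} yields
  \[
    \frac{P^2}{4L}+\frac{\gamma\eta D}4\le\eta^2+\frac{4\eta P}\gamma.
  \]
  It follows that $P\le C\eta$, and then that $D\le C\eta$.  By
  \eqref{eq:norms}, $N(d)\le C_2\eta$ for some $C_2=C_2(\gamma,L)$.
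  This proves (1), with probability at least $1-q/2$.

  (2) Let $h=K\eta$.  For $v\in\R^p$, put $\delta=X(v-\beta)$ and
  \[
    \rho(v)=w(Xv)\circ(y-f(Xv)),\qquad \zeta(v)=\rho(v)+\delta.
  \]
  We claim that, for a suitable $C_1$, with probability at least
  $1-q/2$,
  \begin{align} \label{eq:zeta}
    \norm{X\tp\zeta(v)}_\infty/n\le\Delta\quad
    \text{for all $v$ with }N(v-\beta)\le C_2\eta.
  \end{align}
  To see this, write
  \[
    \zeta_i(v)=w(\theta_i)\eps_i
    +[w(\theta_i+\delta_i)-w(\theta_i)]\eps_i
    +\int_{\theta_i}^{\theta_i+\delta_i}
    [1-w(\theta_i+\delta_i)f'(x)]\,dx.
  \]
  We bound the contribution of each term to $|\ip{V_j}{\zeta(v)}|/n$.
  By Condition \ref{c:err} and a union bound, with probability at least
  $1-q/4$ the first contributes at most $\sigma\sqrt{2\ln(8p/q)/n}$ for
  all $j$.

  For the second, the map
  $\delta\mapsto V_j\circ[w(\theta+\delta)-w(\theta)]$ has Lipschitz
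  constant at most $K\omega(h)/h=\omega(h)/\eta$ by \eqref{eq:bal}.
  Apply Lemma \ref{lem:proc} to it on $T_{C_2\eta}$ with
  $u^2=\ln(8p/q)$.  As $sH\ge\ln(ep)$, we have
  $\sigma u/\sqrt n\le C\eta_0$.  So by \eqref{eq:norms} and
  \eqref{eq:width}, with probability at least $1-q/4$ the contribution
  is at most $C\eta_0\,\omega(h)$ for all $j$ and all $v$ in question.

  By \eqref{eq:bal}, the third term is at most
  $\omega(h)(|\delta_i|+\delta_i^2/h)$ in absolute value.  It therefore
  contributes at most $\omega(h)(P+KP^2/h)\le C\eta\,\omega(h)$.  This
  proves \eqref{eq:zeta}.

  Since $X\tp\rho(v)/n=X\tp\zeta(v)/n-\Sigma d$, for all $v$ as in
  \eqref{eq:zeta} and all $j$,
  \begin{align} \label{eq:coord}
    \bigl|\Sigma_{jj}d_j+\ip{V_j}{\rho(v)}/n\bigr|
    \le\Delta+\mu\norm d_1\le\Delta+C_2\lambda.
  \end{align}
  By (1), this applies to $v=\est\beta$.  As $w$ is continuous, the loss
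  is continuously differentiable, and so
  \begin{align} \label{eq:kkt}
    X\tp\rho(\est\beta)/n\in\lambda\,\partial\norm{\est\beta}_1,
  \end{align}
  where $\partial$ denotes the subdifferential.  In particular
  $|\ip{V_j}{\rho(\est\beta)}|/n\le\lambda$.  With
  $\Sigma_{jj}\ge\gamma$, (2) follows.

  (3) We work on the same event.  Let $z=X\beta+\zeta(\est\beta)$, so
  that $z-X\est\beta=\rho(\est\beta)$.  By \eqref{eq:kkt}, $\est\beta$
  minimizes the convex function
  $J(v)=\norm{z-Xv}_2^2/(2n)+\lambda\norm v_1$.  We can now argue as for
  linear models \cite{tropp,wainwright}.  Let $v^\circ$ minimize $J$
  among vectors supported in $S$, and let $d^\circ=v^\circ-\beta$.  Then
  $|(\Sigma d^\circ)_j|\le\Delta+\lambda$ for $j\in S$.  Looking at the
  largest coordinate of $d^\circ$, and using
  $a-(s-1)\mu=\gamma+s\mu=(A+\gamma)/2$ and $\Delta<\gamma\lambda/A$, we
  get
  \[
    \norm{d^\circ}_\infty\le\frac{\Delta+\lambda}{\gamma+s\mu}
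    <\frac{2\lambda}A.
  \]
  Hence for $j\notin S$,
  \[
    |\ip{V_j}{z-Xv^\circ}|/n\le\Delta+s\mu\norm{d^\circ}_\infty
    <(\gamma+2s\mu)\lambda/A=\lambda.
  \]
  So $v^\circ$ minimizes $J$ on $\R^p$.  By strict convexity of the
  squared norm, all minimizers of $J$ have the same $Xv$.  The strict
  inequality above then forces $\est\beta_j=0$ for $j\notin S$.  The
  columns $V_j$, $j\in S$, are linearly independent, so
  $\est\beta=v^\circ$.

  (4) Apply (1) with the weight 1.  Then \eqref{eq:coord} holds for
  $v=u$ with probability at least $1-q$, and its left hand side is
  $\Sigma_{jj}|\tilde u_j-\beta_j|$.
\end{proof}

The idea behind Theorem \ref{thm:lower} is that a random sparse
perturbation of $\beta$, on passing through a nonlinear link, shifts the
mean of $y$ just as a change of intercept would.  Its fluctuations are
hidden in the errors.  A similar use of an unknown error distribution is
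made in \cite{ccnt} for the sparse mean model.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
  It suffices to treat the two terms of each bound separately.  For the
  first, take $\eps\sim N(0,\sigma^2I_n)$ and the $p\ge8$ parameters
  $te_j$, where $e_j$ are the coordinate vectors and
  $t=\sigma\sqrt{\ln p/n}/(2L)$.  They are $t$ apart in sup-norm, and
  the Kullback--Leibler divergence of each from the model with $\beta=0$
  is at most $(\ln p)/8$.  By Fano's inequality, any test among them
  errs with average probability at least $1-1/8-\ln2/\ln p>1/2$.  So
  $t/2$ is unavoidable for every $X\in\mathcal X$.

  For the second term, let $k=s-1$ and $\nu=\lfloor p/s\rfloor\ge4$.
  Fix disjoint sets $B_1,\ldots,B_k\subset\{2,\ldots,p\}$ of size $\nu$.
  Independently choose uniform $J_b\in B_b$ and uniform signs
  $\varsigma_b$.  For $t_0\in\R$ and $c_0\in(0,1/4]$ to be specified,
  put
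  \[
    \tau=c_0\sigma\sqrt{H/n},\quad r=\tau\sqrt k,\quad
    \beta'=t_0e_1+\tau\sum_b\varsigma_be_{J_b},\quad
    \xi_b=\varsigma_bV_{J_b},\quad \delta=\tau\sum_b\xi_b.
  \]
  Then $c_0\eta_*/\sqrt2\le r\le\eta_*$.  Every $\delta_i$ is
  distributed as $\tau$ times a sum of $k$ independent signs, so
  $\mean\delta_i^2=r^2$ and $\mean\delta_i^4\le3r^4$.  Moreover, there
  is a single $t_1$ with $f(t_1)=\mean f(t_0+\delta_i)$ for all $i$.
  The vector $m=f(t_0\one+\delta)-f(t_1)\one$ has mean 0.  We need the
  following property of $m$.

  \begin{lemma} \label{lem:conc}
    Suppose $X\in\mathcal X_0$ and $f'$ is $M$-Lipschitz with $Mr\le1$.
    Then $\ln\mean e^{\ip xm}\le768L^2c_0^2\sigma^2\norm x_2^2$ for all
    $x\in\R^n$.
  \end{lemma}

  The lemma is proved below.  Fix $c_0$ by $768L^2c_0^2=1/4$, and let
  $g'\sim N(0,\sigma^2I_n/2)$ be independent of $\beta'$.  By Chernoff's
  bound, both $g'$ and $m+g'$ satisfy Condition \ref{c:err}.  Now
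  \[
    f(X\beta')+g'=f(Xt_1e_1)+(m+g').
  \]
  Thus $y$ has the same distribution under the random parameter $\beta'$
  with errors $g'$ as under the parameter $t_1e_1$ with errors $m+g'$.
  Under this distribution, $\tilde\beta_1$ misses one of $t_0$ and $t_1$
  by at least $|t_1-t_0|/2$ with probability at least $1/2$.  So
  $|t_1-t_0|/2$ is unavoidable, and
  \begin{align} \label{eq:shift}
    |t_1-t_0|\ge|\mean f(t_0+\delta_1)-f(t_0)|/L.
  \end{align}

  (1) Let $\psi(t)=t^2/2$ for $|t|\le r$ and $\psi(t)=r|t|-r^2/2$
  otherwise.  Take $t_0=0$ and
  \[
    f(t)=\Bigl(1+\frac{\omega(r)}2\Bigr)t+\frac{\omega(r)}{2r}\psi(t).
  \]
  Then $1\le f'\le2$, and we can take $M=\omega(r)/(2r)\le1/r$.  By
  concavity of $\omega$,
  $|f'(x)-f'(t)|\le\omega(r)\min\{1,|x-t|/r\}\le\omega(|x-t|)$.
  H\"older's inequality gives $\mean|\delta_1|\ge r/\sqrt3$, and then
  Jensen's inequality gives $\mean\psi(\delta_1)\ge r^2/6$.  By
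  \eqref{eq:shift} and concavity,
  $|t_1-t_0|\ge r\,\omega(r)/24\ge c_0^2\eta_*\,\omega(\eta_*)/48$.

  (2) As $f'$ is Lipschitz and not constant, there is $t_0$ at which
  $f''$ exists and is nonzero.  Write
  $f(t_0+x)=f(t_0)+f'(t_0)x+[f''(t_0)/2+e(x)]x^2$, where $e$ is bounded
  and $e(x)\to0$ as $x\to0$.  Then
  $\mean[\delta_1^2|e(\delta_1)|]\le
  \sqrt3\,r^2[\mean e(\delta_1)^2]^{1/2}=o(r^2)$ as $r\to0$, uniformly
  in $k$ by Chebyshev's inequality.  So for small $\eta_*$ we have
  $Mr\le1$ and $|t_1-t_0|\ge|f''(t_0)|r^2/(4L)$.

  (3) We keep $f$, $\beta'$ and $t_1$ from (1), and use the second
  moment method as in \cite{cg}.  Let $X$ be uniform on $\mathcal X$ and
  $\eps\sim N(0,\sigma^2I_n)$.  Let $P_0$ and $P_1$ be the distributions
  of $(X,y)$ under $t_1e_1$ and under the random $\beta'$.  Draw an
  independent copy $\beta''$ of $\beta'$, and denote by $m',m''$ the
  corresponding values of $m_1$.  As the rows of $X$ are independent,
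  \[
    1+\chi^2(P_1,P_0)=
    \mean_{\beta',\beta''}\bigl[\mean_X e^{m'm''/\sigma^2}\bigr]^n.
  \]
  Let $U$ be the number of blocks in which the two draws have the same
  index, so $U$ is binomial with parameters $k$ and $1/\nu$.

  Fix the two draws.  Each of $m',m''$ is a mean zero function of $k$
  independent entries of $X$, and changes by at most $4\tau$ when one
  entry is flipped.  Given the $U$ shared entries, $m'$ and $m''$ are
  independent.  By the Efron--Stein inequality their conditional means
  have variance at most $4\tau^2U$, so $|\mean_Xm'm''|\le4\tau^2U$.  By
  McDiarmid's inequality, both are sub-Gaussian with variance proxy
  $4r^2=o(\sigma^2)$.  From $e^x\le1+x+x^2e^{|x|}/2$ and
  $2|m'm''|\le m'^2+m''^2$, we obtain
  \[
    \mean_Xe^{m'm''/\sigma^2}\le1+4\tau^2U/\sigma^2+Cr^4/\sigma^4.
  \]
  Since $nr^4/\sigma^4\le s^2H^2/n\to0$, $k/\nu\le2p^{-1/3}$ and
  $4c_0^2\le1/4$,
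  \[
    1+\chi^2(P_1,P_0)\le(1+o(1))\,\mean e^{4c_0^2HU}
    \le(1+o(1))\exp\bigl\{(k/\nu)(ep)^{1/4}\bigr\}\to1.
  \]
  The total variation distance between $P_0$ and $P_1$ is the average
  over $X$ of that between the conditional distributions of $y$.  Hence
  the latter is at most $1/3$ for all but a vanishing fraction of $X$.
  For such $X$, the two probabilities of missing the intercept by
  $|t_1-t_0|/2$ or more sum to at least $2/3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
  A bounded differences argument would lose a factor $H$, so we use the
  entropy method.  Let $\nu_0=\lfloor\sqrt\nu\rfloor$ and
  $\pi=\nu_0/\nu$.  As $\nu\ge4$, we have $H\le2\ln\nu$, and hence
  $H\le4\ln(1/\pi)$ and $H\le4\nu_0$.  Define seminorms on $\R^n$ by
  \[
    |x|_b^2=\frac1H\max_{j\in B_b}\ip x{V_j}^2
    +\frac1{\nu_0}\max_{T\subset B_b,\,|T|=\nu_0}\
    \sum_{j\in T}\ip x{V_j}^2.
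  \]
  With $\mu=1/(2sH)$, Gershgorin's theorem gives
  $\sum_{j\in T}\ip x{V_j}^2\le n(1+|T|\mu)\norm x_2^2$ for any index
  set $T$.  Applying this to the unions over $b$ of the maximizing
  indices and of the maximizing sets,
  \begin{align} \label{eq:sumb}
    \sum_b|x|_b^2\le
    \Bigl(\frac{1+s\mu}H+\frac1{\nu_0}+s\mu\Bigr)n\norm x_2^2
    \le\frac{6n}H\norm x_2^2.
  \end{align}

  We next show that
  \begin{align} \label{eq:block}
    \ln\mean e^{\ip x{\xi_b}}\le8|x|_b^2.
  \end{align}
  Let $z_1\ge z_2\ge\cdots$ be the values of $|\ip x{V_j}|$, $j\in B_b$.
  Then
  \[
    \mean e^{\ip x{\xi_b}}\le(1-\pi)\cosh z_{\nu_0}+\pi\cosh z_1
    \le e^{z_{\nu_0}^2/2}\,[1+\pi(\cosh z_1-1)].
  \]
  The logarithm of the last factor is at most $2z_1^2/\ln(1/\pi)$.
  Indeed, if $z_1\ge\frac12\ln(1/\pi)$, bound it by $z_1$; otherwise,
  bound it by $\pi z_1^2e^{z_1}/2\le\sqrt\pi\,z_1^2/2$.  As
  $\ln(1/\pi)\ge H/4$, \eqref{eq:block} follows.

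  Let $F=\ip xm$, a function of the independent vectors
  $\xi_1,\ldots,\xi_k$.  Let $\phi^{(b)}_i$ be the average of $f'$ over
  the interval of radius $\tau$ centered at $t_0+\delta_i-\tau\xi_{bi}$.
  It does not depend on $\xi_b$.  Because $\xi_{bi}=\pm1$, we have the
  exact identity
  \[
    F=F^{(b)}+\tau\ip{x\circ\phi^{(b)}}{\xi_b},
  \]
  where $F^{(b)}$ does not depend on $\xi_b$ either.  The point
  $t_0+\delta_i$ is an endpoint of the interval, so
  $|\phi^{(b)}_i-\phi_i|\le M\tau$, where $\phi_i=f'(t_0+\delta_i)$.
  Apply \eqref{eq:sumb} once to $x\circ\phi$ and once to each
  $x\circ(\phi^{(b)}-\phi)$.  For every outcome,
  \begin{align} \label{eq:grad}
    \sum_b|x\circ\phi^{(b)}|_b^2
    \le\frac{12n}H(L^2+kM^2\tau^2)\norm x_2^2
    \le\frac{24L^2n}H\norm x_2^2.
  \end{align}

  Write $\Ent(Y)=\mean[Y\ln Y]-\mean Y\ln\mean Y$.  If $\mean Z=0$,
  Jensen's inequality under the measure tilted by $e^Z$ gives
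  \[
    \Ent(e^Z)/\mean e^Z\le\ln\mean e^{2Z}-2\ln\mean e^Z
    \le\ln\mean e^{2Z}.
  \]
  Use this and \eqref{eq:block} conditionally on all the vectors but
  $\xi_b$, with $Z=t\tau\ip{x\circ\phi^{(b)}}{\xi_b}$.  By subadditivity
  of entropy \cite[Theorem 4.10]{blm} and \eqref{eq:grad},
  \[
    \Ent(e^{tF})\le32t^2\tau^2\,
    \mean\Bigl[e^{tF}\sum_b|x\circ\phi^{(b)}|_b^2\Bigr]
    \le768L^2c_0^2\sigma^2\norm x_2^2\,t^2\,\mean e^{tF}.
  \]
  The derivative of $t^{-1}\ln\mean e^{tF}$ is
  $\Ent(e^{tF})/(t^2\mean e^{tF})$, and its limit at 0 is $\mean F=0$.
  Integration over $(0,1]$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weight}]
  The design has two blocks.  One defeats large values of $\lambda$ and
  the other defeats small values.  Let $n'=n/2$.  Choose
  $t_0\pm\tau\in I$, with $\tau>0$, at which $wf'$ takes different
  values.

  The $4\times4$ matrix $\one\one\tp-2I_4$ is a Hadamard matrix with row
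  sums 2.  A Kronecker power of it is a $k\times k$ Hadamard matrix with
  row sums $\sqrt k$.  Stack $n'/(2k)$ copies of this matrix and as many
  of its negative, and call the resulting columns $U_1,\ldots,U_k$.
  With $U_0=\one$, the matrix $U=(U_0,\ldots,U_k)$ has orthogonal
  columns, and $G=k^{-1/2}\sum_{j\ge1}U_j$ has entries $\pm1$.  Let $U'$
  be an $n'\times n'$ Hadamard matrix with first column $\one$.  Set
  \[
    X=\begin{pmatrix}U&0\\0&U'\end{pmatrix},\qquad
    \beta=\bigl(0,\ \tau/\sqrt k,\ldots,\tau/\sqrt k;\ \
    t_*,0,\ldots,0\bigr)\tp+t_0e_1.
  \]
  Then $X\beta$ equals $\theta=t_0\one+\tau G$ on the first block and
  $t_*\one$ on the second.  Let $\rho$ and $\rho'$ be the two blocks of
  $\rho(\est\beta)$, which satisfies \eqref{eq:kkt}.

  \emph{Small $\lambda$.}  By \eqref{eq:kkt},
  $n'\norm{\rho'}_2^2=\norm{U'^{\top}\rho'}_2^2\le n'(n\lambda)^2$.  So
  on the second block,
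  $\norm{X\est\beta-f^{-1}(y)}_2\le L\norm{\rho'}_2\le Ln\lambda$.  The
  estimate of the coordinate $t_*$ is the average of $(X\est\beta)_i$
  over that block.  It is thus within $L\sqrt{2n}\,\lambda$ of the
  average of $f^{-1}(y_i)$.  By \eqref{eq:biased} and the law of large
  numbers, there is $c_1>0$ such that, with probability tending to 1,
  $\norm{\est\beta-\beta}_\infty\ge c_1$ for all
  $\lambda\le c_1/\sqrt n$.

  \emph{Large $\lambda$.}  From now on all vectors refer to the first
  block.  Let $\alpha_i=1/(wf')(\theta_i)$.  Then
  $\alpha=a_0\one+a_1G$ with constants $a_0>0$ and $a_1\ne0$.  Consider
  the map $\Phi$ in \eqref{eq:basic} and the map
  $\Psi(\delta)=\alpha\circ[w(\theta+\delta)-w(\theta)]$.  The set
  $\{Ud:\norm d_2\le r\}$ has width at most $r\sqrt{n'(k+1)}$.  Apply
  Lemma \ref{lem:proc} to it, with $u^2=k$ and $r=2^{-j}$ for
  $0\le j\le\log_2n$.  As $k\ge\ln n$, with probability tending to 1,
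  \begin{align} \label{eq:local}
    \frac{|\ip\eps{\Phi(Ud)}|+|\ip\eps{\Psi(Ud)}|}n
    \le C\sqrt{k/n}\,(\norm d_2+n^{-1/2})
    \quad\text{whenever }\norm d_2\le1.
  \end{align}
  Also with probability tending to 1,
  $|\ip\eps{\alpha\circ w(\theta)}|/n\le k^{1/4}n^{-1/2}$.  Neither
  event involves $\lambda$, and we work on both.

  Let $\lambda>c_1/\sqrt n$ and $\eta=\lambda\sqrt k$, so that
  $\sqrt{k/n}\le\eta/c_1$.  Let $d=(d_0,\ldots,d_k)\tp$ be the first
  block of $\est\beta-\beta$, and $\delta=Ud$.  Let
  $0<c_2<\min\{\tau,1/2\}$ be a small constant; the constants $C$ below
  do not depend on it.  We may assume $\norm d_\infty\le c_2/\sqrt k$,
  since otherwise the assertion holds.  Then $\norm d_2\le2c_2\le1$.  As
  $Q_w$ is a sum of separate functions of the two blocks,
  \eqref{eq:basic} holds for the first block alone.  Together with
  \eqref{eq:local}, it gives $\norm d_2^2\le C\eta(\norm d_2+\eta)$.
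  Hence $\norm d_2\le C\eta$ and $\norm d_2^2\le Cc_2\eta$.

  As $c_2<\tau$, the estimated coefficients of $U_1,\ldots,U_k$ are
  positive.  So \eqref{eq:kkt} gives $\ip G\rho/n'=2\eta$ and
  $|\ip\one\rho|/n'\le2\lambda$, whence
  \[
    |\ip\alpha\rho|/n'\ge2|a_1|\eta-2a_0\eta/\sqrt k.
  \]
  On the other hand, since $w$ and $f'$ are bounded and Lipschitz,
  \[
    \alpha_i\rho_i=-\delta_i+\alpha_iw(\theta_i)\eps_i
    +\Psi(\delta)_i\,\eps_i+O(\delta_i^2).
  \]
  The averages of $\delta_i$ and $\delta_i^2$ over the block are $d_0$
  and $\norm d_2^2$.  Therefore
  \[
    |\ip\alpha\rho/n'+d_0|\le C(k^{-1/4}+c_2+n^{-1/2})\,\eta.
  \]
  For small $c_2$ and large $n$, the two bounds on $\ip\alpha\rho$ imply
  $|d_0|\ge|a_1|\eta\ge c\sqrt s\,(\lambda+n^{-1/2})$.
\end{proof}

\section{Applications to exponential linear models and analytic models}
\label{sec:ex}
In the examples of \cite{chi09}, the link is used on an interval $I$
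that contains every $(X\beta)_i$.  Suppose $I$ is compact, $f$ is
continuously differentiable on $I$, and $d_f:=\min_I|f'|>0$.  Divide $y$
and $f$ by $\pm d_f$ so that $f'\ge1$, and continue $f$ beyond each end
of $I$ by its tangent line.  The model is unchanged, $\sigma$ becomes
$\sigma/d_f$, and Condition \ref{c:link} holds with $L=\max_I|f'|/d_f$.
The MLE and LSE over any domain $\mathcal D$ with
$\beta\in\mathcal D\subseteq\{v:Xv\in I^n\}$ then fall under Theorem
\ref{thm:upper}\,(1).  Statements on minimizers over $\R^p$ refer to the
continued link.

\subsection{Exponential linear models}
Let the $y_i$ be independent with densities $\exp\{ty-\Lambda(t)\}$ at
$t=(X\beta)_i\in I$, where $I$ is interior to the natural parameter
space.  Then \eqref{eq:model} holds with $f=\Lambda'$.  After the
normalization, $f'$ is $M$-Lipschitz for some $M$, so $w=1/f'$ is
balanced.  Assume Conditions \ref{c:err} and \ref{c:des}, and let
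$\lambda=C\sigma\sqrt{\ln(ep/q)/n}$ with $C$ large.  The hypothesis of
Theorem \ref{thm:upper}\,(3) holds once $MKs\lambda$ is below a
constant.  For bounded designs this allows $s$ up to order
$\sqrt{n/\ln p}$, which is all that coherence allows in the typical case
$\mu\asymp\sqrt{\ln p/n}$.

In that range, with probability at least $1-q$, no irrelevant variable
is selected, and every $\beta_j$ with $|\beta_j|>2\lambda/(a+\mu)$ is
selected with the correct sign.  By comparison, the general selection
theorem of \cite{li} requires an irrepresentable Hessian and nonzero
coefficients of order at least $\lambda\sqrt s$.

For the logistic model, Condition \ref{c:err} follows from Hoeffding's
inequality.  With $\tilde y=2y-1$ for the original binary response, the
balanced loss on $I$ is $e^{-\tilde yt}-\tilde yt$ up to an additive
constant.  This loss is known from covariate balancing \cite{zhao}.  It
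is convex, and so is its continuation, which is quadratic outside $I$.
Since $y_i$ takes only two values, $\mean_tf^{-1}(y_i)$ is an affine
function of $f(t)$ and cannot equal $t$ throughout $I$.  Thus
\eqref{eq:biased} holds, and Theorem \ref{thm:weight} applies to the
likelihood weight $w=1$.

\subsection{Analytic models}
Let $f$ be analytic near $I$ with $d_f>0$.  For the LSE on the whole of
$\{v:Xv\in I^n\}$, the bound in \cite{chi09} is at least of order
$\sqrt{sp\ln p/n}$.  Under the same tail condition, Theorem
\ref{thm:upper}\,(1) with $w=f'/L$ gives the order
$\sqrt{s\ln(ep/s)/n}$.  So no constraint on $|\spt(v)|$ is needed to
match the order of $\ell_0$-regularization.

If in addition $f$ is not affine, consider the model with the continued
link.  For $X\in\mathcal X_0$ and small $\eta_*$, Theorems
\ref{thm:upper}\,(2) and \ref{thm:lower}\,(2) identify the minimax
sup-norm rate as
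\[
  \sigma\sqrt{\frac{\ln p}n}+\frac{\sigma^2s\ln(ep/s)}n.
\]

The LSE does not in general attain the bound of Theorem
\ref{thm:upper}\,(2).  Take $I=\R$, independent $N(0,\sigma^2)$ errors,
and any non-affine $f$ that satisfies Condition \ref{c:link} and has a
Lipschitz derivative.  If \eqref{eq:biased} failed, the bounded function
$(f^{-1})'$ would equal its convolution with $N(0,j\sigma^2)$ for every
$j\ge1$.  The Lipschitz constants of these convolutions tend to 0, so
$f$ would be affine.  Hence Theorem \ref{thm:weight} applies to the LSE.

\subsection{Noise inside the link}
Finally, consider the model $y=f(X\beta+\xi)+\eps$ of \cite{chi09}.  Let
$f$ satisfy Condition \ref{c:link} and $\eps$ satisfy Condition
\ref{c:err}.  Let the $\xi_i$ be independent and sub-Gaussian, with a
known common density $\varphi$ of finite total variation $V_\varphi$.
Put $\bar f(t)=\mean f(t+\xi_1)$.  Then $y=\bar f(X\beta)+\bar\eps$,
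where $\bar\eps-\eps$ has independent, centered, sub-Gaussian
coordinates.  So $\bar\eps$ satisfies Condition \ref{c:err} with a
larger $\sigma$.

The link $\bar f$ satisfies Condition \ref{c:link}.  Moreover,
$\bar f'(t)=\int f'(x)\varphi(x-t)\,dx$ is $LV_\varphi$-Lipschitz,
however rough $f'$ may be.  Theorem \ref{thm:upper} therefore applies
with $w=1/\bar f'$ and $\omega(t)=LV_\varphi t$.  For bounded designs
that satisfy Condition \ref{c:des} with $s=O(\sqrt{n/\ln p})$, every
coordinate of $\beta$ is estimated to within $O(\sqrt{\ln p/n})$, with
no smoothness assumption on $f'$.

\begin{thebibliography}{99}\small
\bibitem{ag} F.~Abramovich and V.~Grinshtein.  High-dimensional
  classification by sparse logistic regression.  arXiv:1706.08344.
\bibitem{bach} F.~Bach.  Self-concordant analysis for logistic
  regression.  \emph{Electron.\ J.\ Stat.} 4 (2010).
\bibitem{blt} P.~C. Bellec, G.~Lecu\'e and A.~B. Tsybakov.  Slope meets
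  Lasso: improved oracle bounds and optimality.  \emph{Ann.\ Statist.}
  46 (2018).
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart.
  \emph{Concentration Inequalities}.  Oxford University Press, 2013.
\bibitem{bunea} F.~Bunea.  Honest variable selection in linear and
  logistic regression models via $\ell_1$ and $\ell_1+\ell_2$
  penalization.  \emph{Electron.\ J.\ Stat.} 2 (2008).
\bibitem{cg} T.~T. Cai and Z.~Guo.  Confidence intervals for
  high-dimensional linear regression: minimax rates and adaptivity.
  \emph{Ann.\ Statist.} 45 (2017).
\bibitem{cgm} T.~T. Cai, Z.~Guo and R.~Ma.  Statistical inference for
  high-dimensional generalized linear models with binary outcomes.
  \emph{J.\ Amer.\ Statist.\ Assoc.} 118 (2023).
\bibitem{cwx} T.~T. Cai, L.~Wang and G.~Xu.  Stable recovery of sparse
  signals and an oracle inequality.  \emph{IEEE Trans.\ Inform.\ Theory}
  56 (2010).
\bibitem{chi09} Z.~Chi.  On $\ell_1$-regularized estimation for
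  nonlinear models that have sparse underlying linear structures.
  arXiv:0911.4899.
\bibitem{chi10} Z.~Chi.  A local stochastic Lipschitz condition with
  application to Lasso for high dimensional generalized linear models.
  arXiv:1009.1052.
\bibitem{ccnt} L.~Comminges, O.~Collier, M.~Ndaoud and A.~B. Tsybakov.
  Adaptive robust estimation in sparse vector model.  \emph{Ann.\
  Statist.} 49 (2021).
\bibitem{guo} Z.~Guo, P.~Rakshit, D.~S. Herman and J.~Chen.  Inference
  for the case probability in high-dimensional logistic regression.
  arXiv:2012.07133.
\bibitem{li} Y.-H. Li, J.~Scarlett, P.~Ravikumar and V.~Cevher.
  Sparsistency of $\ell_1$-regularized $M$-estimators.  arXiv:1410.7605.
\bibitem{lw} P.-L. Loh and M.~J. Wainwright.  Support recovery without
  incoherence: a case for nonconvex regularization.  \emph{Ann.\
  Statist.} 45 (2017).
\bibitem{lounici} K.~Lounici.  Sup-norm convergence rate and sign
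  concentration property of Lasso and Dantzig estimators.
  \emph{Electron.\ J.\ Stat.} 2 (2008).
\bibitem{mcl} R.~Ma, T.~T. Cai and H.~Li.  Global and simultaneous
  hypothesis testing for high-dimensional logistic regression models.
  arXiv:1805.06970.
\bibitem{tropp} J.~A. Tropp.  Just relax: convex programming methods for
  identifying sparse signals in noise.  \emph{IEEE Trans.\ Inform.\
  Theory} 52 (2006).
\bibitem{vdgm} S.~van de Geer and P.~M\"uller.  Quasi-likelihood and/or
  robust estimation in high dimensions.  \emph{Statist.\ Sci.} 27
  (2012).
\bibitem{vershynin} R.~Vershynin.  \emph{High-Dimensional Probability}.
  Cambridge University Press, 2018.
\bibitem{wainwright} M.~J. Wainwright.  Sharp thresholds for
  high-dimensional and noisy recovery of sparsity.  arXiv:math/0605740.
\bibitem{wang} W.~Wang, F.~Zhang, Z.~Wang and J.~Wang.  Coherence-based
  performance guarantee of regularized $\ell_1$-norm minimization and
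  beyond.  arXiv:1812.03739.
\bibitem{yang} Z.~Yang, Z.~Wang, H.~Liu, Y.~C. Eldar and T.~Zhang.
  Sparse nonlinear regression: parameter estimation and asymptotic
  inference.  arXiv:1511.04514.
\bibitem{zhao} Q.~Zhao.  Covariate balancing propensity score by
  tailored loss functions.  \emph{Ann.\ Statist.} 47 (2019).
\end{thebibliography}

\end{document}
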